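# Kernel-based Predictive Control of Drifting Nonlinear Systems: Stability without Uniform Accuracy and Limits on the Drift Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an unknown nonlinear system may drift if it is to be stabilized by kernel-based predictive control. The multi-step map of the system is a known nominal map plus a time-varying element of the ball of radius $\Gamma$ in a reproducing kernel Hilbert space. We assume linear growth, and that at every time and state some unknown, linearly bounded input sequence contracts the state. The governing quantity is the *input dimension* $d$ of the kernel, obtained by running the approximate linear dependency test over input sequences at a fixed state. If $d$ is finite, a deterministic scheme with a fixed-budget dictionary achieves global exponential input-to-state stability for drift rates of order $d^{-3/2}\Gamma^{-2}$, up to logarithms and for a fixed contraction factor. It needs no offline data, persistent excitation or assumed bound on the prediction error. The scheme executes each planned sequence in full, and its planning step is generally nonconvex. Two converse results hold for deterministic state feedback. First, finiteness of $d$ at every scale is necessary for tolerating a positive drift rate on all such classes, uniformly over nominal maps, with admissible inputs. Second, in the worst case over kernels the rate $d^{-3/2}\Gamma^{-2}$ is optimal up to logarithms, even for scalar systems.

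## I. Introduction

Model predictive control (MPC) needs a predictor, and kernel regression supplies one for nonlinear systems directly from data [2]. The resulting closed loop can be proved stable when the predictor is accurate over the whole operating domain [1], [3].

Such accuracy is hard to maintain when the system drifts. Liu, Li, Wang and Xie [1] proposed an online data-driven kernel-based predictive control (DDKPC) scheme, whose fixed-budget dictionary is managed by the approximate linear dependency (ALD) test. They proved practical stability under slow drift, *assuming* that every updated predictor is uniformly accurate [1, Assumption 10 and Theorem 3]. Their dictionary rules do not enforce this assumption, and on an unbounded domain no finite dictionary need be able to (Remark 2).

This leaves the underlying question open. For which kernels can a fixed-budget controller keep a drifting system stable from its own closed-loop data, and how fast may the system drift?

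Our answer applies the ALD test to the candidate inputs at the current state, instead of to past samples. The controller probes one candidate when its predictor offers no contracting plan. The regression gives negative weight to the candidates it could have tested, and a matrix exponential selects the probe so that the regression stays convex. The predictor need never become uniformly accurate.

The contributions are as follows.

- **c1)** Under linear growth and multi-step contractibility, we prove global exponential input-to-state stability for every kernel of finite input dimension $d$ (Theorem 1). The budget and drift tolerance are explicit and do not involve the state dimension. Theorem 4 gives a counterpart for Lipschitz one-step models.
- **c2)** Finite input dimension at every scale characterizes the kernels for which deterministic state feedback with admissible inputs can tolerate drift, uniformly over nominal maps (Theorem 2 and Corollary 1).
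- **c3)** In the worst case over kernels, no deterministic controller improves the drift tolerance $d^{-3/2}\Gamma^{-2}$, or the logarithm of the overshoot, by more than logarithmic factors (Theorem 3).

The closest earlier work is the following.

- *Compared with [1], [3].* We remove the uniform accuracy condition. In exchange, we use a contraction constraint as in [4] and execute plans in full. Our global conclusion requires a global stabilizability hypothesis.
- *Compared with adaptive control.* The kernel laws of [5] and the nearly dimension-free laws of [6] treat matched uncertainty. The adaptive MPC of [7] allows drift, for open-loop stable systems or small uncertainty, and [8] requires a compact parametrization. Here the uncertainty may be large, unmatched and noncompact, and the estimated model may be unstabilizable. Our estimates have the linear-like form advocated in [9].
- *Compared with optimistic learning.* The episodic regret bounds of [10] and, under drift, [11] depend on the information gain over states and inputs jointly. Only variation along the input enters our bounds.
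- *Compared with bandit learning.* Guessing at random when the model offers no good action is the idea of [12], and [13] also separates exploration over actions from regression over contexts. We need a deterministic guarantee on every time window. We obtain it by combining an $H_\infty$-type recursion [14] with the derandomized matrix Chernoff argument of [15].
- *Compared with known limits.* The feedback limit of [16] concerns the size of time-invariant Lipschitz uncertainty, while [17] bounds the regret of time-varying Matérn bandits. Our lower bound on the drift rate builds on the nearly orthogonal features used for misspecified bandits in [18].

*Notation.* Logarithms are natural unless indicated. For a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, an element $q\in\mathcal H^P$ and $\psi\in\mathcal H$, we write $q\psi:=\mathrm{col}(\langle q_{[a]},\psi\rangle)_{a\le P}$. For an operator $V\succeq0$, let $\|q\|_V^2:=\sum_a\langle q_{[a]},Vq_{[a]}\rangle$ and $\|q\|:=\|q\|_I$. Thus $\|q\psi\|\le\|q\|\|\psi\|$. The operator $\psi\psi^*$ maps $g$ to $\langle\psi,g\rangle\psi$. The tent function is $\Lambda(x):=\max\{0,1-|x|\}$. Its integer translates sum to one.

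## II. Preliminaries and Problem Formulation

### A. The ALD test

For $\gamma>0$, the regularized ALD residual [1], [19] of $\psi\in\mathcal H$ with respect to $\psi_1,\dots,\psi_r$ is

$$
\Delta(\psi\mid\psi_1,\dots,\psi_r):=\min_{g\in\mathbb R^r}\Big\{\Big\|\psi-\sum_ig_i\psi_i\Big\|^2+\gamma\|g\|^2\Big\}=\|\psi\|^2-\mathbf k^\top(\bar{\mathbf K}+\gamma I)^{-1}\mathbf k. \tag{1}
$$

Here $\bar{\mathbf K}$ is the Gram matrix of the $\psi_i$, and $\mathbf k_{[i]}=\langle\psi_i,\psi\rangle$.

### B. Problem formulation

Divide time into blocks of $L$ steps. In block $k$, let $z_k\in\mathbb R^n$ be the measured initial condition, $v_k\in\mathbb R^{mL}$ the input sequence, or *plan*, and $Y_k\in\mathbb R^P$ the output sequence. We consider

$$
Y_k=q^0(z_k,v_k)+q_k(z_k,v_k)+w_k,\qquad z_{k+1}=\Pi(z_k,v_k,Y_k). \tag{2}
$$

The nominal map $q^0$ is known and may be zero. The maps $q_k$ are unknown, and $w_k$ collects disturbances and unmodeled dynamics. The known map $\Pi$ selects $n$ distinct coordinates of its argument.

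In the input-output setting of [1], $z_k$ is the window of past inputs and outputs, and $\Pi$ shifts it. The *state-feedback case* is $L=1$ and $z_{k+1}=Y_k$.

Given a constraint set $\mathcal U\ni0$ and $c_u>0$, the admissible plans at $z$ form the set

$$\mathcal V(z):=\{v\in\mathcal U^L:\|v\|\le c_u\|z\|\}.$$

In the following assumptions, $\zeta=(z,v)$ ranges over all pairs with $v\in\mathcal V(z)$. The constants $G_0\ge0$, $\Gamma\ge1/2$ and $\rho\in[0,1)$ are known.

**Assumption 1** (Linear growth). $K(\zeta,\zeta)\le\|z\|^2$ and $\|q^0(\zeta)\|\le G_0\|z\|$.

**Assumption 2** (Kernel representation). For all $k$, $q_k\in\mathcal H^P$ and $\|q_k\|\le\Gamma$.

**Assumption 3** (Contractibility). For all $k$ and $z$, some $v\in\mathcal V(z)$ satisfies $\|\Pi(z,v,(q^0+q_k)(z,v))\|\le\rho\|z\|$.

**Assumption 4** (Drift rate). For all $k$, $\|q_{k+1}(\zeta)-q_k(\zeta)\|\le\nu\|z\|$.

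Let $\mathcal P(\nu)$ be the set of sequences $(q_k)$ satisfying Assumptions 2–4. Their total variation may be infinite. A *controller* is any sequence of deterministic maps from $(z_0,Y_0,\dots,Y_{k-1})$ to $v_k$.

**Remark 1.** Assumptions 2 and 4 correspond to [1, Assumptions 2 and 9], except that $\Gamma$ bounds all output components together. Assumption 3 holds for large $L$ wherever the frozen systems are uniformly exponentially stabilizable by linearly bounded admissible feedback.

For functions vanishing at the origin, a Gaussian kernel may be replaced by the kernel with feature map $K(\cdot,\zeta)-K(\cdot,0)$ without increasing norms. This kernel satisfies Assumption 1 after rescaling.

### C. The input dimension of a kernel

For $z\ne0$, define $\psi(z,v):=K(\cdot,(z,v))/\|z\|$. Then $q\psi(z,v)=q(z,v)/\|z\|$. By Assumption 1, the *fiber* $\{\psi(z,v):v\in\mathcal V(z)\}$ lies in the unit ball of $\mathcal H$.

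**Definition 1.** A *$\gamma$-chain at $z$* is a nonempty sequence $\psi_1,\dots,\psi_r$ in the fiber at $z$ such that $\Delta(\psi_i\mid\psi_1,\dots,\psi_{i-1})>2\gamma$ for all $i\ge2$. The *input dimension* $d(\gamma)$ is the supremum of the lengths of $\gamma$-chains over all $z\ne0$.

This definition never compares two different states. The next bound uses the determinant argument of [20].

**Lemma 1.** Let $0<\gamma\le1$ and $N\ge1$. Suppose every point of the fiber at $z$ is within $\sqrt\gamma/2$ of a fixed subspace of dimension at most $N$. Then every $\gamma$-chain at $z$ has length at most $2N\log(5/\gamma)$.

*Proof.* Let $\bar{\mathbf K}$ be the Gram matrix of a chain of length $r$. Successive Schur complements give $\det(I+\bar{\mathbf K}/\gamma)\ge3^{r-1}$.

Projection onto the subspace and its complement splits $\bar{\mathbf K}$ into positive semidefinite matrices $\mathbf K_1+\mathbf K_2$. They satisfy $\operatorname{rank}\mathbf K_1\le N$, $\operatorname{tr}\mathbf K_1\le r$ and $\operatorname{tr}\mathbf K_2\le r\gamma/4$. By concavity of $\log\det$,

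$$(r-1)\log3\le N\log\Big(1+\frac r{N\gamma}\Big)+\frac r4.$$

With $x=r/N$, this implies $(\log3-\frac14)x\le\log3+\log(1+x)+\log(1/\gamma)$. Since $\log(1+x)\le\log3+(x-2)/3$, we obtain $x/2\le\log(5/\gamma)$. ∎

**Remark 2** (Examples). Let $k_0$ be any kernel with $k_0(z,z)\le1$, and set

$$K(\zeta,\zeta')=k_0(z,z')\,(z^\top z'+v^\top v')/(1+c_u^2).$$

This kernel describes predictors $A(z)z+B(z)v$ with nonparametric coefficients. Each fiber spans at most $mL+1$ dimensions, so $d(\gamma)\le2(mL+1)\log(5/\gamma)$ for every $n$. If $k_0$ is Gaussian, however, $\psi(z,0)$ has constant norm and becomes orthogonal to any finite dictionary as $\|z\|\to\infty$. No finite dictionary then reduces the worst-case relative prediction error.

More generally, suppose the feature map is $\kappa$-Lipschitz in $v$. Taking a coordinate vector for $g$ in (1) shows that the elements of a chain are more than $\sqrt\gamma$ apart. A volume argument gives $d(\gamma)\le(1+2\kappa c_u/\sqrt\gamma)^{mL}$.

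## III. Online DDKPC with Balanced Probing

### A. Predictor update

Fix integers $d\ge1$ and $M\ge2$, and let $\lambda:=8\log(Md)$. The estimator consists of a predictor $\hat q\in\mathcal H^P$ and a self-adjoint operator $V$ on $\mathcal H$. It is initialized at $(\hat q,V)=(0,\lambda I)$.

In one *round*, the estimator is given a list $\psi_1,\dots,\psi_r$ in the unit ball of $\mathcal H$, with $1\le r\le d$. It selects

$$\psi\in\arg\max_{\psi_i}\ \langle\psi_i,e^{-V/4}\psi_i\rangle \tag{3}$$

and receives a label $\tilde y\in\mathbb R^P$. It then sets

$$
V^+=V+\psi\psi^*-\frac1{3r}\sum_{i=1}^r\psi_i\psi_i^*,\qquad
\hat q^+_{[a]}=\hat q_{[a]}+(\tilde y-\hat q\psi)_{[a]}(V^+)^{-1}\psi. \tag{4}
$$

For $\theta\in\mathcal H^P$, define the *gain* of the round by

$$\mathcal G(\theta):=\frac1{3r}\sum_{i=1}^r\|(\theta-\hat q)\psi_i\|^2-\|\tilde y-\theta\psi\|^2.$$

Although only one element is tested, the next lemma shows that every round makes progress in proportion to the error on the whole list.

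**Lemma 2.** For arbitrary lists and labels, the following hold during the first $M$ rounds after initialization.

1. $V\succeq(\lambda/2)I$ before and after each round.
2. $\|\theta-\hat q^+\|^2_{V^+}\le\|\theta-\hat q\|_V^2-\mathcal G(\theta)$ for every $\theta$.
3. Let $\|\theta\|\le\Gamma$ and $\sigma M\ge\lambda\Gamma^2$. Suppose that in each of the first $j\le M$ rounds,
$$\|\theta-\hat q\|^2\le2\Gamma^2\ \Longrightarrow\ \mathcal G(\theta)>\sigma. \tag{5}$$
Then $j<M$, and $\|\theta-\hat q\|^2\le2\Gamma^2$ after each of these rounds.

*Proof.* 1) Fix $j\le M$ and let $E$ be the span of the first $j$ lists, so that $\dim E\le Md$. Up to round $j$, the operator $V$ preserves $E$ and equals $\lambda I$ on $E^\perp$. We therefore work on $E$.

Put $X=\psi\psi^*$, $\bar X=r^{-1}\sum_i\psi_i\psi_i^*$ and $Z=(V-V^+)/4=\bar X/12-X/4$. Since $0\preceq X,\bar X\preceq I$, we have $\|Z\|\le1$ and

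$$Z^2\preceq2(\bar X/12)^2+2(X/4)^2\preceq\bar X/72+X/8.$$

Hence $e^Z\preceq I+Z+Z^2\preceq I+(\bar X-X)/8$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{H+Z}\le\operatorname{tr}(e^He^Z)$ for symmetric matrices [21, Sec. IX.3]. It gives

$$\operatorname{tr}e^{-V^+/4}\le\operatorname{tr}e^{-V/4}+\tfrac18\operatorname{tr}\big(e^{-V/4}(\bar X-X)\big)\le\operatorname{tr}e^{-V/4},$$

where the last step uses (3). Thus $\operatorname{tr}e^{-V/4}\le Md\,e^{-\lambda/4}=e^{-\lambda/8}$ throughout. This proves 1), and shows inductively that (4) is well defined.

2) By 1), $V':=V-\bar X/3\succ0$. Consider the nonnegative function

$$\Phi(q):=\|q-\hat q\|_{V'}^2+\|\tilde y-q\psi\|^2.$$

Its quadratic part is $\|q\|_{V^+}^2$ and its minimizer is $\hat q^+$. Therefore

$$\|\theta-\hat q^+\|_{V^+}^2=\Phi(\theta)-\Phi(\hat q^+)\le\Phi(\theta)=\|\theta-\hat q\|_V^2-\mathcal G(\theta).$$

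3) Initially $\|\theta-\hat q\|_V^2\le\lambda\Gamma^2$. While this inequality holds, 1) gives $\|\theta-\hat q\|^2\le2\Gamma^2$. By (5) and 2), the next round then lowers $\|\theta-\hat q\|_V^2$ by more than $\sigma$. After $M$ such rounds this quantity would be negative. ∎

### B. DDKPC scheme

Set

$$\epsilon:=\frac{1-\rho}4,\qquad\gamma:=\frac{\epsilon^2}{8\Gamma^2}.$$

Let $d\ge d(\gamma)$ be an integer, and let $M$ be the least integer $M\ge2$ with

$$M\ge192\,d\,\Gamma^2\epsilon^{-2}\log(Md). \tag{6}$$

For any stage cost $\ell$, the planning problem in block $k$ is

$$
\begin{aligned}
\min_{\bar u\in\mathcal V(z_k),\ \bar y}\quad&\sum_{i=0}^{L-1}\ell(\bar u_i,\bar y_i)\\
\text{s.t.}\quad&\bar y=(q^0+\hat q)(z_k,\bar u),\qquad\|\Pi(z_k,\bar u,\bar y)\|\le(\rho+2\epsilon)\|z_k\|.
\end{aligned}\tag{7}
$$

Optimality is not needed. The solver may return any feasible plan. It may instead report failure, but only if (7) is infeasible with $\rho+\epsilon$ in place of $\rho+2\epsilon$.

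**Algorithm 1** (Online DDKPC with balanced probing). Initialize the estimator. In block $k$, apply $v_k=0$ if $z_k=0$. Otherwise:

1. Call the solver for (7).
2. If it returns a plan, apply that plan. If the result has $\|z_{k+1}\|>(1-\epsilon)\|z_k\|$, run a round with the one-element list $\psi(z_k,v_k)$.
3. If it reports failure, extend a $\gamma$-chain at $z_k$ until no extension is possible. Run a round with this chain as its list, applying a plan whose feature is the one selected by (3).
4. In either kind of round, use the label $\tilde y=(Y_k-q^0(z_k,v_k))/\|z_k\|$. After every $M$ rounds, reinitialize the estimator.

A block is *active* if it contains a round. The rounds between consecutive initializations form an *epoch*. The dictionary holds at most $Md$ regressors.

### C. Closed-loop guarantees

Define

$$
\delta:=\frac{\epsilon}{10\sqrt d},\qquad G:=2+c_u+G_0+\Gamma,\qquad A:=(2G)^{2M},\qquad W:=\Big\lceil\frac{2\log A}\epsilon\Big\rceil.
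$$

Call block $k$ *quiet* if $\|w_k\|\le\delta\|z_k\|$.

**Theorem 1** (Stability without uniform accuracy). Let Assumptions 1–4 hold with $d(\gamma)\le d<\infty$ and $\nu\le\nu_0:=\delta/W$. Then Algorithm 1 applies only admissible plans. For every $z_0$, every disturbance sequence and all $k\ge s\ge0$,

$$
\|z_k\|\le A\max\Big\{e^{-\epsilon(k-s)/2}\|z_s\|,\ \frac G\delta\max_{\substack{s\le j<k\\ j\text{ not quiet}}}e^{-\epsilon(k-1-j)/2}\|w_j\|\Big\}. \tag{8}
$$

Moreover, $M=O(d\,\Gamma^2\epsilon^{-2}\log(d\Gamma/\epsilon))$, and for an absolute constant $c>0$,

$$
\nu_0\ge\frac{c\,\epsilon^4}{d^{3/2}\,\Gamma^2\,\log(2G)\log(d\Gamma/\epsilon)}. \tag{9}
$$

*Proof.* We first count the active blocks in a quiet window. We then derive decay over quiet intervals, and finally account for the other blocks.

*Step I.* We claim that an interval of at most $W$ consecutive quiet blocks contains fewer than $2M$ active blocks. Suppose otherwise. Then the interval contains all $M$ rounds of some epoch.

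Let $\theta$ be the value of $q_k$ in the first block of the interval. By Assumption 4, each round of the epoch satisfies

$$\|\tilde y-\theta\psi\|\le\nu W+\delta\le2\delta. \tag{10}$$

Consider one such round, in block $k$. Put $\tilde q=\theta-\hat q$ and assume $\|\tilde q\|^2\le2\Gamma^2$. We show that its list satisfies

$$\sum_i\|\tilde q\psi_i\|^2>\epsilon^2/4. \tag{11}$$

If the round comes from step 2 of the algorithm, the predicted contraction factor is at most $\rho+2\epsilon$. The observed factor exceeds $1-\epsilon=\rho+3\epsilon$. Since $\Pi$ is nonexpansive, $\|\tilde y-\hat q\psi\|>\epsilon$. Then (10) gives $\|\tilde q\psi\|>\epsilon-2\delta\ge\epsilon/2$, which is (11).

If the round comes from step 3, let $v^\star$ be the plan that Assumption 3 provides for $\theta$ at $z_k$, and put $\psi^\star=\psi(z_k,v^\star)$. The solver reported failure, so the predicted contraction factor of $v^\star$ exceeds $\rho+\epsilon$. Hence $\|\tilde q\psi^\star\|>\epsilon$.

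The chain cannot be extended. By (1), we can therefore write $\psi^\star=\sum_ig_i\psi_i+h$ with $\|h\|^2/\gamma+\|g\|^2\le2$. The Cauchy–Schwarz inequality yields

$$
\epsilon^2<\Big(\|\tilde q\|\|h\|+\sum_i|g_i|\|\tilde q\psi_i\|\Big)^2\le2\Big(\gamma\|\tilde q\|^2+\sum_i\|\tilde q\psi_i\|^2\Big).
$$

Since $\gamma\|\tilde q\|^2\le\epsilon^2/4$, (11) follows again.

Combining (10) and (11),

$$\mathcal G(\theta)>\frac{\epsilon^2}{12d}-\frac{\epsilon^2}{25d}>\frac{\epsilon^2}{24d}=:\sigma.$$

Condition (6) says that $\sigma M\ge\lambda\Gamma^2$. Thus (5) holds in all $M$ rounds of the epoch, contradicting Lemma 2.

*Step II.* By Assumptions 1 and 2, every block satisfies

$$\|z_{k+1}\|\le\|z_k\|+\|v_k\|+\|Y_k\|\le(G-1)\|z_k\|+\|w_k\|. \tag{12}$$

A quiet active block therefore multiplies $\|z_k\|$ by at most $G\le2G(1-\epsilon)$. A quiet inactive block multiplies it by at most $1-\epsilon$.

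By Step I, $T\le W$ consecutive quiet blocks multiply it by at most $Ae^{-\epsilon T}$. For arbitrary $T$, cut the interval into windows of length at most $W$. The total factor is at most

$$A^{1+T/W}e^{-\epsilon T}\le Ae^{-\epsilon T/2}. \tag{13}$$

*Step III.* If blocks $s,\dots,k-1$ are all quiet, (13) gives (8). Otherwise, let $j$ be the last of them that is not quiet. Then $\|z_j\|<\|w_j\|/\delta$, so (12) gives $\|z_{j+1}\|\le(G/\delta)\|w_j\|$. Applying (13) from block $j+1$ proves (8).

The bound on $M$ follows from (6). Substituting it into $\nu_0=\delta/W$ gives (9). ∎

**Remark 3.** Quiet blocks do not appear in the disturbance term of (8). Unmodeled dynamics of relative size $\delta$ therefore preserve exponential convergence to the origin. Within a block, $\|v_k\|\le c_u\|z_k\|$ and $\|Y_k\|\le(G_0+\Gamma)\|z_k\|+\|w_k\|$.

The proof uses the assumptions only at visited states. If they hold only for $\|z\|\le R$, induction shows that (8) with $s=0$ remains valid as long as its right-hand side stays below $R$.

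## IV. Limits on the Drift Rate

This section concerns the state-feedback case with $w_k=0$. Controllers may have unlimited memory and computing power.

Both proofs first run the controller on the nominal system, where $q_k=0$. They then construct a sequence in $\mathcal P(\nu)$ with $q_k(z_k,v_k)=0$ along that run. By induction on $k$, the controller produces the same trajectory on the constructed system.

### A. Finite input dimension is necessary

**Theorem 2.** Let $K$ be any kernel satisfying Assumption 1. Let $0<\gamma\le1$, and let $T\ge1$ be an integer with $d(\gamma)>4T\log(5/\gamma)$. Take $G_0=1$, $\Gamma=1/2$ and $\rho=1-\gamma/24$. Then there are a (discontinuous) nominal map $q^0$ satisfying Assumption 1 and a state $\bar z\ne0$ with the following property. For every controller that uses admissible plans, some system in $\mathcal P(1/T)$ started at $\bar z$ has $z_k=\bar z$ for all $k$.

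*Proof.* Let $h=\sqrt\gamma/2$. By Lemma 1, there is a state $\bar z\ne0$ whose fiber does not lie within distance $h$ of any subspace of dimension at most $2T$. Set $q^0(\bar z,v)=\bar z$, and $q^0(z,v)=0$ for $z\ne\bar z$. The nominal run stays at $\bar z$ and produces features $\psi_k=\psi(\bar z,v_k)$.

For $j=0,1,\dots$, define recursively

$$E_j:=\operatorname{span}\big(\{\psi_k:|k-jT|<T\}\cup\{\bar\psi_{j-1}\}\big),\qquad\bar\psi_{-1}:=0.$$

Since $\dim E_j\le2T$, we can choose $\bar\psi_j$ in the fiber and a unit vector $g_j\perp E_j$ with $\langle g_j,\bar\psi_j\rangle>h$. Put

$$\theta_k:=\sum_j\Lambda(k/T-j)\,g_j,\qquad q_k:=-\frac{\bar z}{2\|\bar z\|}\,\theta_k.$$

Then $q_k(\bar z,v_k)=0$, $\|q_k\|\le1/2$ and $\|q_{k+1}-q_k\|\le1/T$. This gives Assumptions 2 and 4.

It remains to check Assumption 3. At $z\ne\bar z$, every admissible plan contracts by the factor $1/2$. At $\bar z$, a plan with feature $\psi$ leads to $(1-\langle\theta_k,\psi\rangle/2)\bar z$.

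Write $\theta_k=xg_j+(1-x)g_{j+1}$ with $x\in[0,1]$. Since $g_{j+1}\perp\bar\psi_j$,

$$\langle\theta_k,\bar\psi_j\rangle\ge xh,\qquad\langle\theta_k,\bar\psi_{j+1}\rangle\ge(1-x)h-x\ge h-2x.$$

Use the first bound if $x\ge h/3$ and the second otherwise. In either case the inner product lies in $[h^2/3,1]$. The contraction factor is thus at most $1-h^2/6=\rho$. ∎

**Corollary 1** (Characterization). In the state-feedback case, the following are equivalent for a kernel satisfying Assumption 1.

1. $d(\gamma)<\infty$ for every $\gamma\in(0,1]$.
2. For all $G_0,\Gamma,\rho$ there is $\nu>0$ with the following property. For every nominal map satisfying Assumption 1, some controller with admissible plans achieves $z_k\to0$ for all undisturbed systems in $\mathcal P(\nu)$ and all initial states.

When they hold, Algorithm 1 is such a controller and satisfies (8).

*Proof.* Theorem 1 shows that 1) implies 2). If $d(\gamma)=\infty$ for some $\gamma$, Theorem 2 applies for every $T$ with the same $G_0,\Gamma,\rho$, so 2) fails. ∎

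### B. The drift tolerance is nearly optimal

Consider the scalar system

$$z_{k+1}=2z_k+q_k(z_k,v_k),\qquad z_0=1, \tag{14}$$

with $\mathcal U=\mathbb R$, $c_u=1$ and $\rho=0$. A controller that knew $q_k$ could reach the origin in one step.

Suppose that every fiber spans at most $N$ dimensions and that $\Gamma\ge2$. Lemma 1 allows $d=O(N\log\Gamma)$, and Theorem 1 gives

$$
\nu_0\ge\frac c{N^{3/2}\Gamma^2\log^{7/2}(N\Gamma)},\qquad\log A=O\big(N\Gamma^2\log^3(N\Gamma)\big). \tag{15}
$$

Both bounds are optimal up to their logarithmic factors.

**Theorem 3** (Matching lower bounds). There is an absolute constant $C$ such that the following holds for all $N\ge C$ and $\Gamma\ge100$. Some continuous kernel on $\mathbb R^2$ satisfies Assumption 1, has fibers spanning at most $N$ dimensions, and has this property: for every controller for (14), even one with unrestricted inputs,

1. some system in $\mathcal P(CN^{-3/2}\Gamma^{-2}\log N)$ has $z_k=2^k$ for all $k$;
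2. some system in $\mathcal P(0)$ has $z_k=2^k$ for all $k\le N\Gamma^2/(C\log N)$.

The exponent $3/2$ combines two effects. A perturbation of size $N^{-1/2}$ can hide the stabilizing input from the controller's experiments, and it needs to be renewed only about once in $N\Gamma^2$ steps. The next lemma carries out this concealment at a single state.

**Lemma 3.** There are absolute constants $c_1,C_1>0$ such that, for every sufficiently large prime $b$, there are vectors $\chi_1,\dots,\chi_{b^4}\in\mathbb R^{2b^2}$ of norm at most $\sqrt2$ with the following property. For every index sequence $(a_t)_{t\in\mathbb Z}$ there is a curve $\vartheta:\mathbb R\to\mathbb R^{2b^2}$ such that:

1. $\langle\vartheta(t),\chi_{a_t}\rangle=0$ for all $t\in\mathbb Z$;
2. for all $t\in\mathbb R$,
$$\|\vartheta(t)\|\le7,\qquad\max_a\langle\vartheta(t),\chi_a\rangle\ge\tfrac12-\tfrac6b,\qquad\min_a\langle\vartheta(t),\chi_a\rangle\ge-\tfrac6b;$$
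3. each function $t\mapsto\langle\vartheta(t),\chi_a\rangle$ is Lipschitz with constant $C_1b^{-3}\log b$.

If 1) is required only for $0\le t<S:=\lfloor c_1b^2/\log b\rfloor$, the curve can be taken constant.

*Proof. Step I.* We construct the vectors. Following [22], index the polynomials of degree at most three over $\mathbb F_b$ by $a\in\{1,\dots,b^4\}$. Let $\alpha_a\in\mathbb R^{b^2}$ be the indicator of the graph of polynomial $a$, divided by $\sqrt b$. Distinct polynomials agree at no more than three points. Thus $\|\alpha_a\|=1$, and $0\le\langle\alpha_a,\alpha_{a'}\rangle\le3/b$ for $a\ne a'$.

We also use the existence of lossless expanders [23, Ch. 13]. There is an absolute constant $C_0$ such that, whenever $2\le s\le n_1$ and $n_2\ge C_0s\log n_1$, some bipartite graph with $n_1$ left and $n_2$ right vertices has these properties:

- all left vertices have the same degree $D\ge1$;
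- every set $Q$ of at most $s$ left vertices has at least $\frac78D|Q|$ neighbors.

For small enough $c_1$, we may take $n_1=b^4$, $n_2=b^2$ and $s=2S$. Let $\beta_a\in\mathbb R^{b^2}$ be the indicator of the neighborhood of $a$, divided by $D$. Set $\chi_a=\mathrm{col}(\alpha_a,\beta_a)$.

*Step II.* We prove an interpolation property, which is dual to the $\ell_1$ restricted isometry property of expanders [24]. Let $|Q|\le2S$, and let values $|\sigma_a|\le\mu$ be given for $a\in Q$. We claim that some $\mathbf c\in\mathbb R^{b^2}$ satisfies

$$\|\mathbf c\|_\infty\le2\mu,\qquad\langle\mathbf c,\beta_a\rangle=\sigma_a\quad(a\in Q).$$

We use induction on $|Q|$, the empty set being trivial. Counting edges, at least $2\cdot\frac78D|Q|-D|Q|=\frac34D|Q|$ right vertices have exactly one neighbor in $Q$. Hence some $a\in Q$ has at least $3D/4$ neighbors shared with no other member of $Q$.

Take a solution for $Q\setminus\{a\}$. Overwrite its entries at these neighbors by the common value $x$ that makes $\langle\mathbf c,\beta_a\rangle=\sigma_a$. The other equations are unaffected, and

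$$|x|\le\frac{D\mu+(D/4)\,2\mu}{3D/4}=2\mu.$$

This proves the claim.

For $a^\star\notin Q$, apply it with $\sigma_a=\langle\alpha_{a^\star},\alpha_a\rangle$ and $\mu=3/b$. Define $\vartheta[a^\star,Q]:=\mathrm{col}(\alpha_{a^\star},-\mathbf c)$. This vector has norm at most $\sqrt{37}$, is orthogonal to $\chi_a$ for $a\in Q$, and satisfies

$$\big|\langle\vartheta[a^\star,Q],\chi_a\rangle-\langle\alpha_{a^\star},\alpha_a\rangle\big|\le6/b\quad\text{for all }a. \tag{16}$$

Taking $Q=\{a_0,\dots,a_{S-1}\}$ proves the last sentence of the lemma.

*Step III.* We interpolate on two time scales. Let $T=b^3$. Since $2T<b^4$, for each $j\in\mathbb Z$ we can choose $a_j^\star\notin\{a_t:|t-jT|<T\}$. For $l\in\mathbb Z$, let $Q_l=\{a_t:|t-lS|<S\}$. Define

$$\vartheta(t):=\sum_{j,l}\Lambda(t/T-j)\,\Lambda(t/S-l)\,\vartheta\big[a_j^\star,\ Q_l\setminus\{a_j^\star\}\big].$$

At an integer $t$, every term of nonzero weight has $a_t\in Q_l\setminus\{a_j^\star\}$. This proves 1). The norm bound follows by convexity.

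By (16),

$$\langle\vartheta(t),\chi_a\rangle=\sum_j\Lambda(t/T-j)\langle\alpha_{a_j^\star},\alpha_a\rangle+e_a(t),$$

where $|e_a|\le6/b$ and $e_a$ has Lipschitz constant at most $(12/b)(1/T+1/S)$. The sum over $j$ is nonnegative and $(1/T)$-Lipschitz. It is at least $1/2$ when $a=a_j^\star$ and $j$ is an integer nearest to $t/T$. This proves 2) and 3). ∎

*Proof of Theorem 3.* By Bertrand's postulate, choose a prime $b$ with $N/8\le b^2\le N/2$. For large $C$, Lemma 3 applies and $b\ge120$. Let $J=\lfloor\Gamma^2/10^4\rfloor$, write $\bar\imath=i\bmod J$, and let $\mathbf e_0,\dots,\mathbf e_{J-1}$ be the standard basis of $\mathbb R^J$.

Define $K(\zeta,\zeta')=\langle\phi(\zeta),\phi(\zeta')\rangle$, where $\phi(0,v)=0$ and, for $z\ne0$,

$$
\phi(z,v)=\frac z{\sqrt2}\Big(\sum_{i\in\mathbb Z}\Lambda(\log_2|z|-i)\,\mathbf e_{\bar\imath}\Big)\otimes\Big(\sum_{a=1}^{b^4}\Lambda(2b^4v/z-2a+1)\,\chi_a\Big).
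$$

The $a$th tent in the second factor is positive exactly when $(a-1)/b^4<v/z<a/b^4$. At most one of these tents is positive at any point, so $\|\phi(z,v)\|\le|z|$. The map $\phi$ is continuous, and each fiber spans at most $2b^2\le N$ dimensions.

On the nominal run, $z_k=2^k$. Write $k=i+Jt$ with $0\le i<J$, and let $a^{(i)}_t$ be the index of the tent that is positive at $(z_k,v_k)$. Choose it arbitrarily if there is no such tent or if $t<0$. Let $\vartheta_i$ be the curve that Lemma 3 gives for this sequence, and set

$$q_k(\zeta):=-10\sqrt2\,\Big\langle\sum_{i=0}^{J-1}\mathbf e_i\otimes\vartheta_i\Big(\frac{k-i}J\Big),\ \phi(\zeta)\Big\rangle.$$

Property 1) of the lemma gives $q_k(2^k,v_k)=0$. It remains to verify the three assumptions defining $\mathcal P(\nu)$.

For Assumption 2, we have $\|q_k\|\le70\sqrt{2J}\le\Gamma$.

For Assumption 3, fix $z\ne0$ and choose $i$ with $\Lambda(\log_2|z|-i)\ge1/2$. Let $a$ attain the maximum in property 2) for $\vartheta_{\bar\imath}((k-\bar\imath)/J)$. At $v=z(2a-1)/(2b^4)$,

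$$q_k(z,v)/z\le-10\,(1/4-6/b)\le-2.$$

Since $q_k(z,0)=0$, continuity gives an input $v$ with $|v|\le|z|$ and $2z+q_k(z,v)=0$.

For Assumption 4, property 3) gives

$$\frac{|q_{k+1}(z,v)-q_k(z,v)|}{|z|}\le\frac{10C_1\log b}{Jb^3}\le\frac{C\log N}{N^{3/2}\Gamma^2}.$$

This proves part 1). For part 2), use the constant curves of Lemma 3. Then $q_k$ does not depend on $k$, and it vanishes along the nominal run for $k<JS$. For large $C$, we have $JS\ge N\Gamma^2/(C\log N)$. ∎

## V. Discussions

### A. Computation

The operator $V-\lambda I$ and the components of $\hat q$ are supported on the span of at most $Md$ stored features. Hence (3) and (4) require only kernel evaluations and linear algebra of that size.

Solving (7) to the stated tolerance and completing a chain are global searches over $\mathcal V(z_k)$. They are nonconvex in general, and we make no polynomial-time claim. In the following variant, both are replaced by finite enumeration.

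### B. One-step models

Like [1], Assumption 2 places the multi-step map in the RKHS. Under a Lipschitz condition, it suffices to place the one-step map there. Consider

$$x_{t+1}=f^0(x_t,u_t)+f_t(x_t,u_t)+w_t,$$

with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$. This includes input-output models, with $x_t$ the window of past data.

**Theorem 4.** Suppose that:

- $f^0$ is known, $G_0$-Lipschitz and zero at the origin;
- $K(0,0)=0$ and $\|K(\cdot,\zeta)-K(\cdot,\zeta')\|\le\|\zeta-\zeta'\|$ on $\mathbb R^{n+m}$;
- $f_t\in\mathcal H^n$, $\|f_t\|\le\Gamma$ and $\|f_{t+1}(\zeta)-f_t(\zeta)\|\le\nu\|\zeta\|$ for all $t,\zeta$;
- for all $t,z$, some plan in $\mathcal V(z)$ steers the frozen system $f^0+f_t$ from $z$ to norm at most $\rho\|z\|$ in $L$ steps.

Then there are positive constants $\nu_1,C,c$ and a dictionary budget, all depending only on $(m,L,c_u,G_0,\Gamma,\rho)$, and a deterministic controller with that budget and admissible plans, such that for $\nu\le\nu_1$,

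$$\|x_t\|\le C\max\Big\{e^{-ct}\|x_0\|,\ \max_{j<t}e^{-c(t-j)}\|w_j\|\Big\}.$$

In particular, the constants depend on neither $n$ nor the kernel.

*Proof. Step I.* We define the controller. With $\epsilon=(1-\rho)/4$, set

$$
\kappa=1+G_0+3\Gamma,\qquad B=L(1+c_u)\kappa^L,\qquad\omega=\frac\epsilon{B\kappa},\qquad d=L\lceil1+2c_u/\omega\rceil^{mL},
$$

$$
\tau=\frac\epsilon{6\kappa B^2\sqrt d},\qquad\delta=\frac\tau8,\qquad\sigma=\frac{\tau^2}{8B^2},\qquad G=2B.
$$

Choose $M\ge2$ with $\sigma M\ge8\Gamma^2\log(Md)$. Define $A$ and $W$ from $G,M,\epsilon$ as before, and put $\nu_1=\delta/(BLW)$.

Every $q\in\mathcal H^n$ is $\|q\|$-Lipschitz and vanishes at the origin. Thus $f^0+q$ is $\kappa$-Lipschitz whenever $\|q\|\le3\Gamma$. Consider $L$ steps of such maps from $z$ under an admissible plan. Induction on the step gives three facts:

- The unperturbed states have norm at most $B\|z\|$.
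- Additive perturbations of size at most $e$ move each state by at most $Be$.
- If $e\le\|z\|$, the $L$ regressors $(x_i,u_i)$ have norm at most $B\|z\|$.

In a block starting at $z=0$, apply the zero plan. Otherwise, use the features $\psi(\zeta)=K(\cdot,\zeta)/\max\{B\|z\|,\|\zeta\|\}$. Take a maximal $\omega\|z\|$-separated subset of $\mathcal V(z)$. It has at most $d/L$ elements. Simulate $f^0+\hat q$ under each plan in this net.

If some plan has predicted final norm at most $(\rho+2\epsilon)\|z\|$, apply it. Otherwise *probe*: list the features of all predicted regressors, select one by (3), and apply the plan that generated it.

After the block, compute the residuals $x_{i+1}-(f^0+\hat q)(\zeta_i)$ at the actual regressors $\zeta_i$.

(a) If some residual has norm above $\tau\|z\|$, run a round with the single feature $\psi(\zeta_i)$. Its label is $x_{i+1}-f^0(\zeta_i)$, normalized in the same way.

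(b) Otherwise, if the block was a probe, complete the round on the predicted list with the label $\tilde y=\hat q\psi$.

In the remaining case the block is inactive. Reinitialize after $M$ rounds, or as soon as $\|\hat q\|>3\Gamma$.

*Step II.* Call a block quiet if $\|w_t\|\le\delta\|z\|$ throughout it. Suppose that at most $W$ consecutive quiet blocks contain a complete epoch. Let $\theta$ be $f_t$ at the start of these blocks. At every actual regressor in them,

$$\|x_{i+1}-(f^0+\theta)(\zeta_i)\|\le(\nu LWB+\delta)\|z\|\le\tau\|z\|/4. \tag{17}$$

We verify (5), writing $\tilde q=\theta-\hat q$. In case (a), (17) gives $\|\tilde q\psi\|>3\tau/(4B)$ and $\|\tilde y-\theta\psi\|\le\tau/(4B)$. Hence $\mathcal G(\theta)>\sigma$.

In case (b), some net plan contracts $f^0+\theta$ by the factor $\rho+B\kappa\omega=\rho+\epsilon$. Its predicted factor exceeds $\rho+2\epsilon$. The predicted trajectory is a trajectory of $f^0+\theta$ with perturbations $-\tilde q(\hat\zeta_i)$, where the $\hat\zeta_i$ are the predicted regressors. Some listed feature therefore has $\|\tilde q\psi(\hat\zeta_i)\|>\epsilon/B^2$.

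For the plan actually applied, all residuals are small. Thus $\|\zeta_i-\hat\zeta_i\|\le B\tau\|z\|$, and (17) gives $\|\tilde q(\zeta_i)\|\le2\tau\|z\|$. Under the premise of (5), $\tilde q$ is $\kappa$-Lipschitz. The selected feature then satisfies

$$\|\tilde y-\theta\psi\|=\|\tilde q\psi\|\le(2+\kappa B)\tau/B\le3\kappa\tau.$$

It follows that

$$\mathcal G(\theta)>\frac{\epsilon^2}{3dB^4}-9\kappa^2\tau^2=3\kappa^2\tau^2>\sigma.$$

By Lemma 2, the epoch has fewer than $M$ rounds and ends with $\|\hat q\|\le(1+\sqrt2)\Gamma$. Neither reinitialization rule applies, which is a contradiction. Such a window therefore has fewer than $2M$ active blocks.

*Step III.* A quiet inactive block contracts by the factor $\rho+2\epsilon+B\tau\le1-\epsilon$. In any block, each state has norm at most $B(\|z\|+\bar w)$, where $\bar w$ bounds the earlier disturbances in that block. Steps II and III of the proof of Theorem 1 now give (8) at the block boundaries, with $\|w_j\|$ replaced by the largest disturbance in block $j$. The bound within a block extends it to all times. ∎

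## VI. Conclusion

Under linear growth and multi-step contractibility, a fixed-budget kernel predictive controller can stabilize a slowly drifting nonlinear system without a uniformly accurate predictor. The kernel need only have finite ALD dimension along the input, and this condition is necessary in the sense of Corollary 1. The resulting drift tolerance, of order $d^{-3/2}\Gamma^{-2}$, is optimal up to logarithms for deterministic controllers in the worst case over kernels.

Particular kernels may allow faster drift and much smaller transients. We have not determined the sharp dependence on $1-\rho$, or whether randomization helps against drift chosen in advance.
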